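# A LAW OF THE ITERATED LOGARITHM FOR ROUGH FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

A law of the iterated logarithm is proved for the $L$-statistic $\int_0^1 J(t)g(\Gamma_n^{-1}(t))\,dt$ when $J$ and $g$ are bounded but neither need have bounded variation. We assume that the cross-correlations of $J$ and $g$ over intervals are uniformly Lipschitz, that $\int J\,dg$ exists as a forward and as a backward integral, and that a modulus of continuity satisfies a logarithmic integral condition. The limit set depends on both integrals and need not be symmetric. The integral condition is sharp: if its $o$ is replaced by $O$, the statistic can be asymptotically normal while its iterated logarithm constant exceeds its asymptotic standard deviation.

**1. Introduction.** Wellner [18] showed that linear combinations of functions of order statistics obey a law of the iterated logarithm with limit set $[-\sigma,\sigma]$, where $\sigma^2$ is the variance in Shorack's central limit theorem [14]. In that theorem the function $g$ is locally of bounded variation, the score function $J$ is continuous a.e. $|g|$, and $\sigma^2$ is the variance of the indefinite Stieltjes integral $\int J\,dg$. Example 3 of [18] shows that one common jump of $J$ and $g$ can give lim sup $0$ and lim inf $-\frac12$. We ask what becomes of the law when $\int J\,dg$ is not a Stieltjes integral at all, and whether it then still accompanies the central limit theorem.

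Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. Write $\xi_{n1}\le\dots\le\xi_{nn}$ and $\Gamma_n$ for the order statistics and empirical df of the first $n$. With $I$ the identity function, put $D_n=\Gamma_n-I$, $U_n=n^{1/2}D_n$ and $b_n=(2\log\log n)^{1/2}$. Throughout, $J$ and $g$ are bounded Borel functions which vanish off $(0,1)$, and

$$T_n=T_n(J,g)=n^{-1}\sum_{i=1}^n c_{ni}\,g(\xi_{ni}),\qquad c_{ni}=n\int_{(i-1)/n}^{i/n}J\,dI,\qquad \mu=\mu(J,g)=\int_0^1Jg\,dI. \tag{1}$$

In place of bounded variation we require that $\int_0^tJ(s+h)g(s)\,ds$ be Lipschitz in $h$, uniformly in $t$. Theorem 1 shows in what sense this is necessary. We also require that $\int J\,dg$ exist as a backward integral $P_+$ and as a forward integral $P_-$, defined by regularization as in Russo and Vallois [13]. Under the logarithmic smoothness condition (12), Theorem 2 shows that the limit set of $n^{1/2}(T_n-\mu)/b_n$ consists of the numbers

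$$\int_{\{f>0\}}P_+f'\,dI+\int_{\{f<0\}}P_-f'\,dI,\qquad f\in\mathbb B .$$

Here $\mathbb B$ is the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\,dI\le1$. Thus the asymmetry in Wellner's example is an Itô correction, and it also occurs for continuous $J$ and $g$.

Theorem 3 shows that (12) cannot be relaxed from $o$ to $O$. If the modulus in (12) merely tends to zero, the weak limit theorem survives, but the best general almost sure bound for $n^{1/2}(T_n-\mu)$ is $o((\log n)^{1/2})$. The examples in Section 6 include all pairs of bounded $p$- and $r$-variation with $1/p+1/r>1$, Brownian paths, and a pair having infinite $p$-variation for every $p$.

The earlier iterated logarithm laws known to us require one of the two functions to be locally of bounded variation. This is $g$ in [18] and in Boos [1]. Li, Rao and Tomkins [10] allow a measurable $g$ and obtain necessary and sufficient conditions, but take $J$ Lipschitz; see also [9]. For asymptotic normality with monotone $g$ see Mason and Shorack [12], and for the nonnormal limit caused by a common jump see Stigler [15]. Dudley [4], [5] used $p$-variation and Young integrals to differentiate functionals of $\Gamma_n$. Several of these papers allow unbounded functions or more general scores than (1). We do not pursue such extensions, apart from Remark 1.

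Our main tool is an exact representation of $T_n-\mu$ by forward and backward integrals with respect to $D_n$. For diffusions, the use of two martingales running in opposite directions is due to Lyons and Zheng [11]. Föllmer, Protter and Shiryayev [7] applied time reversal to nonsmooth functions of Brownian motion, and Davie [2] proved a related estimate. We pass from fixed $n$ to all $n$ by chaining, and (12) is an entropy integral of the type in [3].

**2. Forward and backward integrals with respect to the empirical df.** We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. The constant $C$ may change from line to line.

Two known facts will be used. Let $q=[I(1-I)]^{1/3}$ and $Y_n=\|U_n/q\|$. By the theorem of James [8] (Theorem 2 of [18]), $\{U_n/b_n\}$ is a.s. relatively compact in the norm $\|\cdot/q\|$, with limit set $\mathbb B$. Since $|f|\le[I(1-I)]^{1/2}$ for $f\in\mathbb B$,

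$$\|U_n\|\le Y_n\le b_n\quad\text{for all large } n,\ \text{a.s.} \tag{2}$$

Next, $\Pr(\|U_a\|>x)\le Ce^{-2x^2}$ for all integers $a\ge1$, by [6]. Doob's inequality for the submartingale $\exp(\|lD_l\|^2/a)$, $l\le a$, therefore gives

$$\Pr\Big\{\max_{l\le a}\|lD_l\|>(ax)^{1/2}\Big\}\le Ce^{-x},\qquad x>0. \tag{3}$$

For a bounded Borel function $H$ on $[0,1]\times\mathbb R$, define the Stieltjes integrals

$$F_n(H)=\int_0^1H(t,D_n(t-))\,dD_n(t),\qquad B_n(H)=\int_0^1H(t,D_n(t))\,dD_n(t).$$

LEMMA 1. *Suppose $|H(t,h)|\le\varphi(t)\le1$ and $\|\varphi\|_2\le\eta$. Let $X$ be $n^{1/2}F_n(H)$ or $n^{1/2}B_n(H)$. Then $EX^2\le16\eta$, and for $1\le x\le n^{1/2}$*

$$\Pr\big\{|X|>6[(\eta+n^{-1/5})x^{1/2}+\eta^{1/2}Y_n],\ Y_n\le n^{1/10}\big\}\le2e^{-x}.$$

PROOF. The integral $B_n(H)$ equals the forward integral of $H(1-t,-h)$ for the sample $1-\xi_i$. So we need only treat $F_n$, and we may assume $\eta\le1$.

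The process $\Gamma_n(t)-\int_0^t(1-\Gamma_n)/(1-I)\,dI$ is a martingale. Hence $X=X'-X''$, where

$$X''=\int_0^1H(t,D_n(t))\frac{U_n(t)}{1-t}\,dt,$$

and $X'$ is the terminal value of a martingale with jumps at most $n^{-1/2}$ and predictable variation

$$V=\int_0^1H(t,D_n(t))^2\,\frac{1-\Gamma_n(t)}{1-t}\,dt .$$

We have $EV\le\eta^2$ and $V\le\eta^2+3n^{-1/2}Y_n$. Since $\|\varphi\|_4\le\eta^{1/2}$, the inequalities of Minkowski and Hölder give

$$(EX''^2)^{1/2}\le\int_0^1\varphi\,(1-I)^{-1/2}dI\le3\eta^{1/2},\qquad |X''|\le Y_n\int_0^1\varphi\,(1-I)^{-2/3}dI\le6\eta^{1/2}Y_n .$$

The moment bound follows. Bernstein's inequality for martingales ([17], Lemma 2.1) gives

$$\Pr\{|X'|>(2vx)^{1/2}+\tfrac23n^{-1/2}x,\ V\le v\}\le2e^{-x}.$$

Take $v=\eta^2+3n^{-2/5}$ and note that $n^{-1/2}x\le n^{-1/5}x^{1/2}$. □

A bar will denote averaging over a window of length $1/n$ in the last variable, so that $\bar H(t,h)=\int_{-1/2}^{1/2}H(t,h+v/n)\,dv$. Put

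$$H^{\to}(t,h)=\int_{-1/2}^{1/2}(\tfrac12+v)H(t,h+v/n)\,dv,\qquad H^{\leftarrow}=\bar H-H^{\to},$$

and define the *symmetric integral*

$$S_n(H)=F_n(H^{\to})+B_n(H^{\leftarrow}).$$

It involves $H(t,h)$ only for $|h|\le\|D_n\|+1/n$. It is unchanged if each $H(t,\cdot)$ is altered on a null set.

LEMMA 2. *With probability one,*

$$S_n(H)=\sum_{i=1}^n\int_{D_n(\xi_i-)}^{D_n(\xi_i)}\bar H(\xi_i,h)\,dh-\int_0^1\bar H(t,D_n(t))\,dt. \tag{4}$$

*If $H(t,h)=p_l(h)$ for $(l-1)/m<t\le l/m$, $1\le l\le m$, then*

$$\Big|S_n(H)-\sum_{l=1}^m\int_{D_n((l-1)/m)}^{D_n(l/m)}p_l(h)\,dh\Big|\le\frac{m\|H\|}{2n}. \tag{5}$$

PROOF. The convolution of two uniform densities is triangular. Splitting the triangle at its peak gives

$$n\int_a^{a+1/n}\bar H(t,h)\,dh=H^{\to}(t,a)+H^{\leftarrow}(t,a+1/n),$$

which proves (4). In the second case, the part of (4) coming from the $l$th cell is, by the chain rule, the integral of $\bar p_l$ from $D_n((l-1)/m)$ to $D_n(l/m)$. Replacing $\bar p_l$ by $p_l$ changes it by at most $\|H\|/2n$. □

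**3. A representation of $T_n$.** For $0\le t\le1$ and real $h$ let

$$A(t,h)=\int_0^tJ(s+h)g(s)\,ds .$$

ASSUMPTION 1 (Boundedness). There is an $M\ge\|J\|\|g\|$ such that $|A(t,h)-A(t,h')|\le M|h-h'|$ for all $t,h,h'$.

Under this assumption define

$$P(t,h)=J(t+h)g(t)-\partial_hA(t,h),$$

where $\partial_hA(t,h)=\limsup_k k[A(t,h+1/k)-A(t,h)]$. Then $P$ is Borel and $|P|\le2M$. It stands in for the integral of $J(\cdot+h)$ with respect to $g$. Indeed, if $g$ is Lipschitz on $(0,1)$, integration by parts shows that Assumption 1 holds and that, for $0<t<1$ and almost all $h$,

$$P(t,h)=J(h)g(0+)+\int_0^tJ(s+h)g'(s)\,ds. \tag{6}$$

Let $\Psi(x)=\int_0^xJ\,dI$ and $e_n=n(\Psi-\bar\Psi)$, so that $\|e_n\|\le\|J\|/4$. For a bounded Borel function $\gamma$ put $H_\gamma(t,h)=e_n(t+h)\gamma(t)$ and

$$R_n(\gamma)=B_n(H_\gamma)-F_n(H_\gamma)=n^{-1}\sum_{i=1}^n\Big[e_n\Big(\frac in\Big)-e_n\Big(\frac{i-1}n\Big)\Big]\gamma(\xi_{ni}). \tag{7}$$

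LEMMA 3. *Under Assumption 1 there are constants $r_n$, with $|r_n|\le M/4n$, such that a.s.*

$$T_n-\mu=S_n(P)+R_n(g)+r_n. \tag{8}$$

PROOF. We have $\bar A(t,h)=\int_0^t\bar J(s+h)g(s)\,ds$. Its derivative

$$\partial_h\bar A(t,h)=n[A(t,h+1/2n)-A(t,h-1/2n)]$$

is continuous, and $\bar P(t,h)=\bar J(t+h)g(t)-\partial_h\bar A(t,h)$ everywhere.

Between observations, $t\mapsto\bar A(t,D_n(t))$ is Lipschitz, with derivative $\bar P(t,D_n(t))$ at each Lebesgue point of $g$. Its jump at $\xi_{ni}$ is

$$g(\xi_{ni})\int_{(i-1)/n}^{i/n}\bar J\,dI-\int_{D_n(\xi_{ni}-)}^{D_n(\xi_{ni})}\bar P(\xi_{ni},h)\,dh .$$

Adding these contributions and using (4), we obtain $\bar A(1,0)=T_n(\bar J,g)-S_n(P)$. By (7), $T_n(J,g)-T_n(\bar J,g)=R_n(g)$. So (8) holds with $r_n=\bar A(1,0)-A(1,0)$. □

The following theorem explains the choice of Assumption 1. Write $g_z=g(\cdot+z)1_{(0,1)}$.

THEOREM 1. *Under Assumption 1 the family*

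$$n^{1/2}[T_n(J1_G,g_z)-\mu(J1_G,g_z)],\qquad n\ge1,\ z\in\mathbb R,\ G\text{ an interval}, \tag{9}$$

*is bounded in probability. Conversely, if $J$ vanishes near $0$ and $1$ and (9) is bounded in probability, then Assumption 1 holds.*

PROOF. Lemmas 1 and 3 give $nE(T_n-\mu)^2\le(11M)^2$. For the pair $(J1_G,g_z)$ the function $A(t,h)$ is replaced by $A(b,h-z)-A(a,h-z)$, where $a,b\in[0,1]$ are 1-Lipschitz functions of $h$. That pair therefore satisfies Assumption 1 with constant $4M$, and the first assertion follows.

For the converse, let $J$ vanish off $[2\theta,1-2\theta]$. Choose $K$ so that each variable in (9) lies in $[-K,K]$ with probability at least $7/8$. For small $\varepsilon>0$ let $\psi$ be the continuous map of $[0,1]$ which fixes $0$ and $1$, equals $I+\varepsilon$ on $[\theta,1-\theta]$, and is linear on the two remaining intervals. The chi-square divergence of the law of $\psi(\xi_1)$ from the uniform law is at most $3\varepsilon^2/\theta$. With $n=\lfloor\theta/15\varepsilon^2\rfloor$, the laws of $(\xi_i)_{i\le n}$ and $(\psi(\xi_i))_{i\le n}$ thus differ on any event by at most $\frac12(e^{1/5}-1)^{1/2}<\frac14$.

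For small $\varepsilon$ the event $\|\Gamma_n^{-1}-I\|\le\theta$ has probability at least $3/4$. On it, $T_n(J1_G,g_z)$ computed from the $\psi(\xi_i)$ equals $T_n(J1_G,g_{z+\varepsilon})$ computed from the $\xi_i$. Hence $T_n(J1_G,g_z)$ is within $Kn^{-1/2}$ of $\mu(J1_G,g_{z+\varepsilon})$ with probability at least $3/8$. Since $3/8+7/8>1$,

$$|\mu(J1_G,g_{z+\varepsilon})-\mu(J1_G,g_z)|\le2Kn^{-1/2}\le C\varepsilon$$

uniformly in $G$ and $z$. Finally, $A(t,h)=\mu(J1_{(h,t+h)},g_{-h})$, and $\mu(J1_G,g_z)$ is Lipschitz in the endpoints of $G$. □

**4. A law of the iterated logarithm for $T_n$.** Suppose that Assumption 1 holds. For $0<\delta\le1$ define

$$d_\delta(s,t)=|g(s)-g(t)|+\operatorname*{ess\,sup}_{|h|\le\delta}|P(s,h)-P(t,h)|,$$

$$\omega(\delta)=\sup_{0\le u\le\delta}\Big(\int_0^{1-u}d_\delta(t,t+u)^2\,dt\Big)^{1/2}.$$

The function $\omega$ is bounded and nondecreasing.

ASSUMPTION 2 (Smoothness). $\omega(\delta)\to0$ as $\delta\to0$.

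ASSUMPTION 3 (One-sided integrals). There are bounded Borel functions $P_+$ and $P_-$ such that, for almost all $(s,t)$ with $0<s<t<1$,

$$\lim_{h\to0\pm}\int_s^tJ(u)\,\frac{g(u)-g(u-h)}h\,du=P_\pm(t)-P_\pm(s).$$

A change of variable gives

$$\int_0^h[P(t,v)-P(s,v)]\,dv=\int_s^tJ(u)[g(u)-g(u-h)]\,du+\beta_h(t)-\beta_h(s),$$

where $\beta_h(t)=\int_t^{t+h}J(u)[g(t)-g(u-h)]\,du$ is $o(h)$ at Lebesgue points of $g$. So Assumption 3 is equivalent to

$$\lim_{h\to0\pm}h^{-1}\int_0^h[P(t,v)-P(s,v)]\,dv=P_\pm(t)-P_\pm(s)\quad\text{for almost all }(s,t). \tag{10}$$

For $f\in\mathbb B$ define

$$L(f)=\int_0^1P_+\,d(f\vee0)+\int_0^1P_-\,d(f\wedge0), \tag{11}$$

and put $\sigma_\pm=\sup_{f\in\mathbb B}\pm L(f)$. For a Brownian bridge $U$, define $L(U)$ by the same formula, using stochastic integrals with respect to the semimartingales $U\vee0$ and $U\wedge0$.

THEOREM 2. *Let Assumptions 1, 2 and 3 hold. Then*

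(a) $n^{1/2}(T_n-\mu)\to L(U)$ *in distribution, and*

(b) $n^{1/2}(T_n-\mu)=o((\log n)^{1/2})$ *a.s.*

(c) *Suppose in addition that*

$$\int_\varepsilon^{1/2}\frac{\omega(\delta)}{\delta\,(\log1/\delta)^{1/2}}\,d\delta=o\big((\log\log1/\varepsilon)^{1/2}\big)\qquad\text{as }\varepsilon\to0. \tag{12}$$

*Then a.s. $\{n^{1/2}(T_n-\mu)/b_n\}$ is relatively compact and its limit set is*

$$L(\mathbb B)=[-\sigma_-,\sigma_+].$$

*Moreover, a.s., it converges to $L(f)$ along every subsequence on which $U_n/b_n\to f$ uniformly.*

Condition (12) holds, for example, if $\omega(\delta)=O((\log1/\delta)^{-\alpha})$ for some $\alpha>\frac12$.

In proving the theorem we multiply $J$ and $g$ by positive constants so that $\|J\|\le1$, $\|g\|\le\frac16$ and $M\le\frac16$. Then $|P|\le\frac13$ and $d_\delta\le1$. A superscript $(m)$ will denote averaging in $t$ over the cells $((l-1)/m,l/m]$. Let $p_l(h)$ be the value of $P^{(m)}(t,h)$ on the $l$th cell. For a function $y$ on $[0,1]$ put

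$$\Lambda_m(y)=\sum_{l=1}^m\int_{y((l-1)/m)}^{y(l/m)}p_l(h)\,dh,$$

so that

$$|\Lambda_m(y)-\Lambda_m(y')|\le m\|y-y'\|. \tag{13}$$

The error made by this approximation is $Z_{n,m}=n^{1/2}[T_n-\mu-\Lambda_m(D_n)]$.

LEMMA 4. *Under Assumption 1 and this normalization, there are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $m\le n^{1/10}$ and $1\le x\le n^{1/2}$,*

$$\Pr\big\{|Z_{n,m}|>C[(\omega(1/m)+n^{-1/5})x^{1/2}+\omega(1/m)^{1/2}b_n],\ Y_n\le b_n\big\}\le8e^{-x}. \tag{14}$$

*Also, for fixed $m$ and $\varepsilon>0$,*

$$\limsup_n\Pr(|Z_{n,m}|>\varepsilon)\le C\omega(1/m)/\varepsilon^2. \tag{15}$$

PROOF. Summation by parts in (7) gives $|R_n(g^{(m)})|\le m/n$. By (5) and (8),

$$Z_{n,m}=n^{1/2}[S_n(P-P^{(m)})+R_n(g-g^{(m)})]+O(mn^{-1/2}),$$

where the last term has a deterministic bound.

Let $\varphi(t)$ be the average of $d_{1/m}(s,t)$ over $s$ in the cell containing $t$. Then $\varphi\le1$, and by Jensen's inequality

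$$\|\varphi\|_2^2\le m\iint_{|s-t|\le1/m}d_{1/m}(s,t)^2\,ds\,dt\le2\omega(1/m)^2 .$$

Clearly $|g-g^{(m)}|\le\varphi$. Put $H=(P-P^{(m)})1\{|h|\le1/m\}$. By Fubini's theorem, for each $t$ we have $|H(t,h)|\le\varphi(t)$ for almost all $h$. Hence $|H^{\to}|$ and $|H^{\leftarrow}|$ are at most $\varphi$.

If $n\ge n_0$ and $Y_n\le b_n$, then $Y_n\le n^{1/10}$ and $\|D_n\|+1/n\le1/m$, so that $S_n(P-P^{(m)})=S_n(H)$. Now apply Lemma 1 to the four integrals which make up $S_n(H)+R_n(g-g^{(m)})$. This gives (14). It also gives (15), since $\Pr(Y_n\le b_n)\to1$ by (2). □

PROOF OF THEOREM 2. Let $L_m$ be the functional (11) with $P_\pm^{(m)}$ in place of $P_\pm$. It is a continuous function of the values at the points $l/m$, and so is defined for every function $y$. If $y(0)=y(1)=0$, then

$$\Lambda_m(y)=-\sum_{l=1}^{m-1}\int_0^{y(l/m)}(p_{l+1}-p_l)(h)\,dh.$$

Average (10) over $s$ and $t$ in adjacent cells. By bounded convergence,

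$$\varepsilon^{-1}\Lambda_m(\varepsilon y)\to L_m(y)\qquad\text{as }\varepsilon\downarrow0, \tag{16}$$

uniformly on bounded sets of such $y$.

Since $P_\pm^{(m)}\to P_\pm$ in $L^2$, the Cauchy–Schwarz inequality shows that $L_m\to L$ uniformly on $\mathbb B$. Thus $L$ is continuous on the compact convex set $\mathbb B$, and $L(\mathbb B)=[-\sigma_-,\sigma_+]$.

(a) The bridge $U$ is a Brownian motion with drift $-U/(1-I)$. Its expected local time at zero has density $[2\pi I(1-I)]^{-1/2}$. By Tanaka's formula, for bounded Borel $\psi$,

$$E\Big|\int_0^1\psi\,d(U\vee0)\Big|\le\|\psi\|_2+C\int_0^1|\psi|\,[I(1-I)]^{-1/2}dI,$$

and likewise for $U\wedge0$. Hence $L_m(U)\to L(U)$ in probability. By (16), $n^{1/2}\Lambda_m(D_n)\to L_m(U)$ in distribution for each $m$. Together with (15) and Assumption 2, this proves (a).

(b) Fix $m$ and take $x=2\log n$ in (14). By (2) and the Borel–Cantelli lemma,

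$$\limsup_n|Z_{n,m}|/(\log n)^{1/2}\le C\omega(1/m)\quad\text{a.s.}$$

By (13), $n^{1/2}|\Lambda_m(D_n)|\le mb_n$ eventually. Let $m\to\infty$.

(c) Put $m_j=2^{2^j}$ and $\eta_j=\omega(1/m_j)$. The integral in (12), taken over $[1/m_j,1/m_{j-1}]$, is at least a constant times $2^{j/2}\eta_j$. Therefore

$$\sum_{j\le r}2^{j/2}\eta_j=o(r^{1/2}),\qquad\text{and in particular}\quad\sum_j\eta_j^{1/2}<\infty. \tag{17}$$

We shall show that for each $i$, a.s.,

$$\limsup_n|Z_{n,m_i}|/b_n\le C\sum_{j\ge i}(\eta_j^{1/2}+1/m_j). \tag{18}$$

Let $2^k\le n<2^{k+1}$, and let $r$ be the largest integer with $m_r\le2^{k/10}$. For large $k$ we have $k\le C2^r$ and $r\le Cb_n^2$. With $\Delta_j=\Lambda_{m_{j+1}}-\Lambda_{m_j}$,

$$Z_{n,m_i}=Z_{n,m_r}+\sum_{j=i}^{r-1}n^{1/2}\Delta_j(D_n). \tag{19}$$

For the first term use (14) with $x=2k$ at each of the $2^k$ values of $n$. By (2), (17) and the Borel–Cantelli lemma, a.s. for large $n$,

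$$|Z_{n,m_r}|\le C[(\eta_r+n^{-1/5})2^{r/2}+\eta_r^{1/2}b_n]=o(b_n).$$

For the $j$th term of the sum it suffices to control fewer sample sizes. Write $m=m_{j+1}$, $a=2^k/m^4$ and $x=5\log m+2\log k$, and consider the integers $\nu=2^k+la$, $0\le l<m^4$. At each such $\nu$ apply (14) to both terms of

$$\nu^{1/2}\Delta_j(D_\nu)=Z_{\nu,m_j}-Z_{\nu,m_{j+1}},$$

and apply (3) to the next $a$ observations. The exceptional probabilities add up to at most $Cm^4e^{-x}=C/(m_{j+1}k^2)$, which is summable over $j$ and $k$. So a.s., for all large $k$, all $j<r$, all these $\nu$, and $\nu\le n<\nu+a$,

$$n^{1/2}|\Delta_j(D_\nu)|\le C[(\eta_j+1/m)x^{1/2}+\eta_j^{1/2}b_n],\qquad\|nD_n-\nu D_\nu\|\le(ax)^{1/2}.$$

The second inequality and (2) give

$$n^{1/2}\|D_n-D_\nu\|\le m^{-2}x^{1/2}+2m^{-4}b_n .$$

Now use (13) and $x^{1/2}\le C(2^{j/2}+b_n)$ to obtain

$$n^{1/2}|\Delta_j(D_n)|\le C[(\eta_j+1/m_{j+1})(2^{j/2}+b_n)+\eta_j^{1/2}b_n].$$

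On summing over $i\le j<r$, the terms containing $2^{j/2}$ contribute $o(b_n)$, by (17). The remaining terms give (18).

Finally, suppose that $U_n/b_n\to f$ along a subsequence. Then $f\in\mathbb B$, and (16) with $\varepsilon=b_nn^{-1/2}$ shows that $n^{1/2}\Lambda_{m_i}(D_n)/b_n\to L_{m_i}(f)$ along it. Letting $i\to\infty$ in (18) gives $n^{1/2}(T_n-\mu)/b_n\to L(f)$. James's theorem now yields the relative compactness and the limit set. □

The difference $P_+-P_-$ is the quadratic covariation of $J$ and $g$. When it is nondecreasing, $\sigma_+$ and $\sigma_-$ are the extreme standard deviations of the integrals lying between the forward and the backward one.

COROLLARY. *Let Assumptions 1, 2 and 3 hold. Suppose $P_+(t)-P_-(t)=\beta(0,t]+\text{const}$ a.e., for a finite measure $\beta\ge0$ on $(0,1)$. For Borel $\theta:(0,1)\to[0,1]$ let $\sigma(\theta)$ be the standard deviation of $P_\theta(\xi_1)$, where $P_\theta(t)=P_-(t)+\int_{(0,t]}\theta\,d\beta$. Then*

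$$\sigma_+=\inf_\theta\sigma(\theta),\qquad\sigma_-=\sup_\theta\sigma(\theta).$$

*If $\beta=0$, then $\sigma_+=\sigma_-=\sigma$, where $\sigma^2=\operatorname{Var}P_-(\xi_1)$, and $L(U)$ is $N(0,\sigma^2)$.*

PROOF. Integration by parts gives

$$L(f)=\int P_-\,df-\int(f\vee0)\,d\beta=\min_\theta\int P_\theta\,df .$$

As in [18], the maximum of $\pm\int P_\theta\,df$ over $\mathbb B$ is $\sigma(\theta)$, by Cauchy–Schwarz. This gives $\sigma_-$. The formula for $\sigma_+$ follows from the minimax theorem, because $\int P_\theta\,df$ is affine in each argument and continuous in $f$ on the compact convex set $\mathbb B$. If $\beta=0$, then $L(U)=\int P_-\,dU$. □

REMARK 1. The proof of Theorem 4 of [18] also identifies limits along the subsequences on which $U_n/b_n$ converges. Any statistic covered by that theorem may therefore be added to $T_n$ in part (c), with its own centering, and the two limit functionals add. In this way the unbounded tails permitted there can be combined with a rough central part.

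REMARK 2. If (12) holds with $O$ in place of $o$, the same proof gives $n^{1/2}(T_n-\mu)=O(b_n)$ a.s. We show next that the limit set can then be different.

**5. Sharpness of the integral condition.** The chaining above allows $T_n$ to make many nearly independent fluctuations while $n$ doubles. This does happen: new observations shift the ranks of the old ones, and oscillating scores then assign them new weights.

We use the Sudakov minoration for Bernoulli processes ([16], Section 5.3). Suppose that $x_1,\dots,x_m$ are vectors with coordinates in $[-1,1]$ and mutual Euclidean distances at least $a$, and that the $\epsilon_i$ are independent random signs. Then, with an absolute constant $C$,

$$E\max_l\sum_i\epsilon_ix_{li}\ge C^{-1}\min\{a(\log m)^{1/2},a^2\}. \tag{20}$$

LEMMA 5. *There is an absolute constant $c>0$ with the following property. Fix $G=(2^{-k-1},2^{-k}]$, $k\ge1$. Let $N\to\infty$ through powers of $2^{20}$, and put $\kappa=N^{3/4}$, $\lambda=N^3$ and $\gamma(t)=1_G(t)\sin2\pi\lambda t$. Then*

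$$\Pr\Big\{\max_{N\le n\le2N}n^{1/2}T_n(J,\gamma)\ge c(|G|\log N)^{1/2}\Big\}\to1,$$

*uniformly over all $J$ with $\|J\|\le1$ and $J(t)=\sin2\pi\kappa t$ on $G$.*

PROOF. Let $\mathcal N=\{N+lN^{9/10}:1\le l\le N^{1/10}\}$. For $n\in\mathcal N$ define $x_n\in[-1,1]^{2N}$ by $x_{ni}=1_G(\xi_i)\,c_{n,n\Gamma_n(\xi_i)}$ for $i\le n$, and $x_{ni}=0$ otherwise. We first show that, with probability tending to one,

$$\sum_i(x_{ni}-x_{n'i})^2\ge N|G|/4\quad\text{for all }n<n'\text{ in }\mathcal N. \tag{21}$$

Let $\mathcal I$ be the set of $i\le N$ for which $\xi_i$ lies in the middle half of $G$. With probability tending to one, $|\mathcal I|\ge N|G|/3$ and, by (3), $\|D_n\|\le|G|/8$ for $N\le n\le2N$. In that case

$$x_{ni}=\sin2\pi\kappa\Gamma_n(\xi_i)+O(\kappa/N),\qquad i\in\mathcal I.$$

Now

$$(\sin a-\sin b)^2=1-\tfrac12\cos2a-\tfrac12\cos2b-\cos(b-a)+\cos(b+a).$$

So (21) follows if each of the sums

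$$\Sigma=\sum_{i\in\mathcal I}\exp\{2\pi\sqrt{-1}\,\kappa[u\Gamma_\nu(\xi_i)+v\Gamma_{\nu'}(\xi_i)]\}$$

has modulus at most $N|G|/100$. Here $\nu<\nu'$ belong to $\mathcal N\cup\{N\}$, and $(u,v)$ is $(0,2)$ or $(\pm1,1)$.

Condition on $\xi_1,\dots,\xi_\nu$ and expand $|\Sigma|^2$. The conditional expectation of the $(i,i')$ term has modulus

$$|1-p+pe^{\sqrt{-1}\,\tau}|^{\nu'-\nu}=[1-4p(1-p)\sin^2(\tau/2)]^{(\nu'-\nu)/2},$$

where $p=|\xi_i-\xi_{i'}|\le\frac12$ and $\tau=2\pi\kappa v/\nu'$. Since $\pi N^{-1/4}\le\tau\le4\pi N^{-1/4}$ and $\nu'-\nu\ge N^{9/10}$, this modulus is at most $\exp(-pN^{2/5})$. Hence $E|\Sigma|^2\le N+2N^{8/5}$. There are $O(N^{1/5})$ sums, so Chebyshev's inequality proves (21).

Next write $\xi_i=(Q_i+V_i)/\lambda$, with $Q_i$ an integer and $0\le V_i<1$. Put $\xi_i'=(Q_i+V_i')/\lambda$, where the $V_i'$ are new independent uniform variables. Then $(\xi_i')$ is a uniform sample independent of $(V_i)$. Let $x_n'$ be the vectors constructed from it.

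With probability at least $1-2N^2/\lambda$ the integers $Q_1,\dots,Q_{2N}$ are distinct. The two samples then have the same ranks, and

$$nT_n(J,\gamma)=\sum_ix_{ni}'\zeta_i,\qquad\zeta_i=\sin2\pi V_i .$$

Condition on a sample $(\xi_i')$ satisfying (21), and let $X=\max_{n\in\mathcal N}\sum_ix_{ni}'\zeta_i$. The $\zeta_i$ are independent and symmetric, with $E|\zeta_i|=2/\pi$. By Jensen's inequality and (20),

$$EX\ge2c\,(2N|G|\log N)^{1/2}$$

for large $N$ and an absolute $c>0$. Resampling one $\zeta_i$ changes $X$ by at most $2$, so $\operatorname{Var}X\le8N$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof. □

THEOREM 3. *Let $c$ be as in Lemma 5, let $\sigma_0>0$, and let $\rho_n\downarrow0$ with $\rho_n^2\log n\to\infty$. There exist bounded $J$ and $g$, locally Lipschitz on $(0,1)$, which satisfy Assumptions 1, 2 and 3 with $P_+=P_-$, such that*

$$n^{1/2}(T_n-\mu)\to N(0,\sigma^2)\ \text{in distribution},\qquad0<\sigma<\sigma_0,$$

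*while*

$$\limsup_n\frac{n^{1/2}(T_n-\mu)}{\rho_n(\log n)^{1/2}}\ge c\quad\text{a.s.} \tag{22}$$

*If $\rho_n=b_n/(\log n)^{1/2}$ for large $n$, they can be chosen so that (12) holds with $O$ in place of $o$.*

Taking $\sigma_0=c$ shows that Theorem 2(c) fails with $O$ in (12). Taking $\rho_n$ to decrease slowly shows that the rate in Theorem 2(b) cannot be improved.

PROOF. Let $G_k=(2^{-k-1},2^{-k}]$. For a sequence $N_0<N_1<\cdots$ of powers of $2^{20}$, put $\kappa_k=N_k^{3/4}$, $\lambda_k=N_k^3$ and $a_k=\rho_{N_k}|G_k|^{-1/2}$. Define

$$J_k(t)=1_{G_k}(t)\sin2\pi\kappa_kt,\qquad g_k(t)=a_k1_{G_k}(t)\sin2\pi\lambda_kt,$$

and let $J=\sum_{k\ge1}J_k$ and $g=\sum_{k\ge1}g_k$. Take $N_0$ large, and then choose each $N_k$ so large that the following hold.

(i) $a_k\le2^{-k}/N_{k-1}$, $\ \kappa_k\ge N_{k-1}^7$, $\ \rho_{N_k}\le\rho_{N_{k-1}}/2$ and $b_{N_k}\ge2b_{N_{k-1}}$.

(ii) The probability in Lemma 5, for $G_k$ and $N_k$, is at least $1-1/k$ for every $J$ admitted there.

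(iii) With probability at least $1-1/k$,
$$2\pi\lambda_{k-1}\max_{N_k\le n\le2N_k}\|U_n\|\le k^{-1}\rho_{N_k}(\log N_k)^{1/2}.$$

Requirement (iii) can be met because of (3).

We first verify the assumptions. By (6), the function $P$ of the pair $(J,g_k)$ may be taken to be

$$P_k(t,h)=\int_0^tJ(s+h)g_k'(s)\,ds.$$

It is continuous in $(t,h)$ and is $2\pi\lambda_k$-Lipschitz in $t$. Split $J$ into $J^{>}=\sum_{j>k}J_j$ and $J^{\le}=\sum_{j\le k}J_j$.

The primitive of $J^{>}$ is bounded by $1/\kappa_{k+1}$, and $g_k'$ has supremum and variation at most $Ca_k\lambda_k^2$. One integration by parts bounds the contribution of $J^{>}$ by $Ca_k/N_k$. The contribution of $J^{\le}$ is

$$J^{\le}(t+h)g_k(t)-\int_0^t(J^{\le})'(s+h)g_k(s)\,ds.$$

The primitive of $g_k$ is bounded by $a_k/\lambda_k$, and $(J^{\le})'$ has supremum and variation at most $C\kappa_k^2$. So the last integral is also at most $Ca_k/N_k$ in modulus. Thus

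$$|P_k(t,h)|\le a_k[1_{G_k}(t)+C/N_k].$$

It follows that Assumption 1 holds, and that $P=\sum P_k$ converges uniformly and is continuous. By (10), Assumption 3 holds with $P_\pm=P(\cdot,0)$. Minkowski's inequality gives

$$\omega(\delta)\le C\sum_k\min(\rho_{N_k},\lambda_k\delta), \tag{23}$$

which tends to zero. Theorem 2(a) and the Corollary now give asymptotic normality. We have $\sigma\le C\sum_{k\ge1}\rho_{N_k}<\sigma_0$ if $N_0$ is large. Also $\sigma>0$, because $P(\cdot,0)$ has derivative $Jg'$, which does not vanish a.e.

To prove (22), let $N_k\le n\le2N_k$ and split $g$ into three parts. The terms with $j>k$ contribute at most $2/N_k$ to $|T_n-\mu|$. The sum of the terms with $j<k$ is $2\pi\lambda_{k-1}$-Lipschitz, and so contributes at most $2\pi\lambda_{k-1}\|D_n\|$. For the remaining term, $\mu(J,g_k)=0$ by orthogonality. By (ii) and (iii), with probability at least $1-2/k$ some $n\in[N_k,2N_k]$ satisfies

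$$n^{1/2}(T_n-\mu)\ge(c-o(1))\rho_{N_k}(\log N_k)^{1/2}\ge(c-o(1))\rho_n(\log n)^{1/2},$$

where the $o(1)$ terms are deterministic. Events whose probabilities tend to one occur infinitely often a.s. This proves (22).

Finally let $\rho_n=b_n/(\log n)^{1/2}$. Insert (23) in the integral (12) and split the $k$th term at $\delta=\lambda_k^{-2}$. The integral is at most

$$C\sum_k\big[\lambda_k^{-1}+\rho_{N_k}\min(\log1/\varepsilon,\ \log N_k)^{1/2}\big]\le C+C\sum_{N_k\le1/\varepsilon}b_{N_k}+C(\log1/\varepsilon)^{1/2}\sum_{N_k>1/\varepsilon}\rho_{N_k}.$$

By (i), each of the last two sums is at most twice its largest term. The bound is therefore $O((\log\log1/\varepsilon)^{1/2})$. □

**6. Examples.** Put $J_{z,h}(u)=h^{-1}\int_z^{z+h}J(u+v)\,dv$, which is a Lipschitz function. Integration by parts gives

$$\frac{A(t,z+h)-A(t,z)}h=J_{z,h}(t)g(t)-\int_0^tJ_{z,h}\,dg \tag{24}$$

whenever $g$ is Riemann integrable. Under Assumption 1 it follows that

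$$h^{-1}\int_z^{z+h}[P(t,v)-P(s,v)]\,dv=\int_s^tJ_{z,h}\,dg. \tag{25}$$

EXAMPLE 1 (Bounded variation). Let $g$ have bounded variation, and let $J$ be bounded with one-sided limits a.e. $|g|$. By (24) and (25), Assumptions 1–3 hold, with $\omega(\delta)=O(\delta^{1/2})$ and

$$P_\pm(t)=\int_{(0,t)}J(u\pm)\,dg(u).$$

If $J$ is continuous a.e. $|g|$, we recover the limit set $[-\sigma,\sigma]$ of [18]. For $J=g=1_{(1/2,1)}$ we get $L(f)=-(f(\frac12)\vee0)$ and the limit set $[-\frac12,0]$, in agreement with Example 3(a) of [18].

EXAMPLE 2 (Young pairs). Let $J$ have bounded $p$-variation and $g$ bounded $r$-variation, where $p,r\ge1$ and $1/p+1/r>1$. Then all the conclusions of Theorem 2 hold, and up to a constant

$$P_+(t)-P_-(t)=\sum_{0<u<t}[J(u+)-J(u-)][g(u+)-g(u-)]\quad\text{a.e.}$$

In particular, if there are no common jumps in $(0,1)$, the weak limit is $N(0,\sigma^2)$ and the limit set is $[-\sigma,\sigma]$. This covers Hölder functions whose exponents add up to more than one.

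PROOF. Let $V_r(g;[s,t])$ be the supremum of $(\sum|g(t_i)-g(t_{i-1})|^r)^{1/r}$ over partitions of $[s,t]$. Averaging increases neither $\|J\|$ nor $V_p(J)$. The Love–Young inequality [19] therefore gives

$$\Big|\int_s^tJ_{z,h}\,dg\Big|\le C_{p,r}\,[\|J\|+V_p(J)]\,V_r(g;[s,t]). \tag{26}$$

By (24), Assumption 1 holds. By (25) and Lebesgue's differentiation theorem, $d_\delta(s,t)\le CV_r(g;[s,t])$. Since $V_r^r$ is superadditive, $\int_0^{1-u} V_r(g;[t,t+u])^r\,dt\le Cu$. Hence $\omega(\delta)=O(\delta^{1/(r\vee2)})$, and (12) holds.

It remains to find the limits of $\int_s^tJ_{0,h}\,dg$ as $h\to0\pm$, at continuity points $s,t$ of $J$. For a step function $g$ they exist and have the stated difference, since $J_{0,h}(u)\to J(u\pm)$.

In general, take a finite partition on whose open intervals $g$ oscillates by at most $\varepsilon$, and replace $g$ on each such interval by one of its values there. This does not increase $V_r$. As $\varepsilon\to0$, the resulting step functions converge to $g$ uniformly, hence in $r'$-variation for every $r'>r$. Choose $r'$ with $1/p+1/r'>1$. The integrals then converge uniformly in $h$, by (26), and the sums of jumps converge by Hölder's inequality. □

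EXAMPLE 3 (A Brownian path). Let $W$ be a Brownian motion independent of the sample, and let $J=g=W$ on $(0,1)$. For almost every fixed path, all the conclusions of Theorem 2 hold, with $P_\pm(t)=\frac12(W(t)^2\pm t)$ and

$$L(f)=\tfrac12\int_0^1W^2\,df-\tfrac12\int_0^1|f|\,dI .$$

Here $\sigma_+<\sigma_-$, although $J$ and $g$ are continuous on $(0,1)$.

PROOF. For $0\le t,h\le1$ let $K(t,h)$ be the Itô integral $\int_h^{t+h}W(u-h)\,dW(u)$. Burkholder's inequality gives, for every $p\ge1$,

$$E|K(t,h)-K(t',h')|^{2p}\le C_p(|t-t'|+|h-h'|)^p .$$

So $K$ has a version which is Hölder of order $\frac13$. Let $A_0(t,h)=\int_0^tW(s+h)W(s)\,ds$. By the stochastic Fubini theorem and continuity, a.s. $\partial_hA_0=K$ everywhere.

For $0\le h\le1$ put $\tau=t\wedge(1-h)$ and $\tau'=(t-h)\vee0$. Then $A(t,h)=A_0(\tau,h)$ and $A(t,-h)=A_0(\tau',h)$, while $A(t,h)=0$ for $|h|\ge1$. Thus Assumption 1 holds. For $0<t<1$ and almost all $h\in(0,1)$, differentiation gives

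$$P(t,h)=W(\tau+h)W(\tau)-K(\tau,h),\qquad P(t,-h)=K(\tau',h).$$

Hence $\omega(\delta)=O(\delta^{1/3})$, and (10) holds with $P_-=K(\cdot,0)=\frac12(W^2-I)$ and $P_+=W^2-P_-$. The formula for $L$ follows by integration by parts. Since $-L(-f)=L(f)+\int|f|\,dI$, we have $\sigma_+<\sigma_-$. □

EXAMPLE 4 (No finite $p$-variation). On $(0,1)$ let

$$J(t)=\sum_{j\ge1}j^{-2}\cos(2\pi4^jt),\qquad g(t)=\sum_{k\ge1}k^{-2}\cos(4\pi4^kt).$$

Neither function has bounded $p$-variation for any finite $p$, since their Fourier coefficients do not decay like any power. Nevertheless the weak limit is $N(0,\sigma^2)$ and the limit set is $[-\sigma,\sigma]$.

PROOF. Consider one pair of cosines, with frequencies $\kappa=2\pi4^j$ and $\lambda=4\pi4^k$. By (6),

$$P(t,h)-P(s,h)=-\lambda\int_{[s,t]\cap(-h,1-h)}\cos\kappa(u+h)\,\sin\lambda u\,du .$$

This is continuous in $h$. Because $|\lambda-\kappa|\ge\lambda/2$, its modulus is at most $\min\{3,\lambda(t-s)\}$; likewise $|P|\le4$. Summing over $j$ and $k$ gives Assumptions 1 and 3 with $P_+=P_-$, and

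$$\omega(\delta)\le C\sum_kk^{-2}\min(1,4^k\delta)=O(1/\log(1/\delta)).$$

So (12) holds, and Theorem 2 and the Corollary apply. □
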